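# SteinGen on Sparse Networks: Faithful Counts, Unfaithful Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

SteinGen (Reinert and Xu, 2024) produces synthetic networks from one observed graph, by a Glauber dynamics whose conditional probabilities are re-estimated at each step. Its theory concerns dense graphs. The real networks on which it was tested are sparse, and there it matches subgraph counts even when fitting an exponential random graph model fails. We ask whether re-estimation escapes the degeneracy of sparse exponential random graph models, and show that it does not.

The chosen counts are martingales, so they always match in mean. With edges and triangles as statistics, however, the output cannot combine bounded degree variance, linearly many edges in no triangle, and linearly many edges in exactly one. With edges and two-stars, the joint degree distribution obeys an H-theorem. Apart from distributions with gaps, the only degree distributions which can be reproduced form a two-parameter family with variance at most the mean. Both results hold for arbitrary sparse inputs, at typical run lengths near the recommended one.

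## 1 Introduction

A synthetic network is useful to the extent that it resembles the observed one in respects which were not built into the generator. When one network is observed, the classical generator is a fitted exponential random graph model (ERGM). These models are prone to *degeneracy* (Handcock, 2003): they reach the required subgraph counts through configurations which look nothing like the data.

At bounded mean degree the static picture is well understood. Following Collet and Eckmann (2002), Chakraborty, van der Hofstad and den Hollander (2021) showed that a sparse Erdős–Rényi graph conditioned on having many triangles collects them in a near-clique. For the edge–two-star model, Annibale and Courtney (2015) derived the limiting degree law and a condensation transition. Mukherjee (2020) treated degree-based statistics rigorously, and Liu, Liu and Lu (2026) obtained limit theorems for a two-star penalty combined with a triangle reward.

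SteinGen appears to offer a way out. It fits no parameters. It starts at the observed graph and resamples edges from a table of relative frequencies (Xu and Reinert, 2022), which it recomputes from its own current state. Reinert and Xu (2024) report that it reproduces the edge, two-star and triangle counts of a friendship network for which likelihood fitting does not converge. Their analysis rests on results of Reinert and Ross (2019) for dense graphs, whereas their real networks have mean degrees between 2 and 10. The static results above do not settle what happens there, because SteinGen is not reversible and has many absorbing states. We know of no analysis of it at bounded mean degree.

Here we study the unmodified algorithm on sparse inputs, for the three non-trivial choices of statistics in the original paper. The agreement of the counts turns out to be automatic. We therefore examine two standard diagnostics (Hunter, Goodreau and Handcock, 2008).

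* **Triangles per edge.** When triangles are among the statistics, ordinary clustering is lost within any diverging number of sweeps (Theorem 3).
* **Degrees.** With edges and two-stars, a degree distribution without gaps can be reproduced only if $f_i\propto\lambda^i\theta^{\binom i2}/i!$ with $\theta\le1$ (Theorem 9). Under an explicit entropy condition the output approaches this family, and surplus two-stars condense on hubs (Theorem 10).

Several ideas are borrowed. Martingales are central to work on model collapse under recursive training (Suresh, Thangaraj and Khandavally, 2024; Jangjoo, Marsili and Roudi, 2025). Comparing forward and backward rates is the classical way to measure entropy production (Schnakenberg, 1976). Our Lyapunov function is a Bethe-type entropy as in Bordenave and Caputo (2015), and Hu and Ramanan (2024) prove an H-theorem for a functional of this type for diffusions on trees. The escape of a conserved quantity to infinity parallels the Becker–Döring equations (Ball, Carr and Penrose, 1986). The new difficulty is that re-estimated rates are ratios of counts, which become singular when a denominator is small.

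Section 2 defines the diagnostics and Section 3 the dynamics. Section 4 contains the results and proofs. Section 5 gives examples, and Section 6 states what remains open.

## 2 Assessing the fidelity of sparse graph samples

**Notation.** Graphs have $n$ labelled vertices and $N=\binom n2$ vertex pairs. We write $s\in x$ if the pair $s$ is an edge of $x$, and $x\oplus s$ for $x$ with $s$ flipped. Adding an edge is a *birth* and removing one is a *death*. The numbers of edges, two-stars and triangles are $E,S_2,T$, and $z_i$ is the number of vertices of degree $i$. Thus
$$\sum_v\deg(v)^2=2E+2S_2\le 4S_2+n. \tag{1}$$

The statistic $t$ is $(E,T)$, $(E,S_2)$ or $(E,S_2,T)$, abbreviated ET, E2S and E2ST. The *class* of a pair $s$ is $\kappa(s)=\Delta_st(x)$, the value of $t$ with $s$ present minus its value with $s$ absent. For $s=vv'$ we have $\Delta_sE=1$ and $\Delta_sS_2=\deg(v)+\deg(v')-2\cdot\mathbb 1(s\in x)$, while $\Delta_sT$ is the codegree of $v$ and $v'$. Positive constants $c,C$ never depend on $n$, which is assumed large.

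### 2.1 Ordinary clustering

A graph is **$\varepsilon$-clustered** if

1. $S_2\le n/\varepsilon$;
2. at least $\varepsilon n$ edges lie in no triangle;
3. at least $\varepsilon n$ edges lie in exactly one triangle.

For an integer $d\ge1$, it is **$(\varepsilon,d)$-clustered** if it has at least $\varepsilon n$ edges of each of three kinds:

1. end degrees $d,d$, in no triangle;
2. end degrees $d+1,d+1$, in no triangle;
3. end degrees $d+1,d+2$, in exactly one triangle.

### 2.2 Degree profiles and their entropy

The *profile* of $x$ is $\xi(x)=(f,e)$. Here $f_i=z_i/n$, and $ne_{ij}$ is the number of ordered adjacent pairs with degrees $(i+1,j+1)$, for $i,j\ge0$. The row sums of $e$ are $w_i=(i+1)f_{i+1}$, and $\mu=\sum_iw_i$ is the mean degree.

Let $\mathcal P_M$ consist of all pairs $(f,e)$ in which $f$ is a distribution with $\frac12\sum i^2f_i\le M$ and $e\ge0$ is symmetric with these row sums. In the $\ell^1$ distance $\mathcal P_M$ is compact, and convergence in it is coordinatewise convergence. A profile is *positive* if all $f_i$ and $e_{ij}$ are positive.

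A distribution or profile is **gapped** if $f_if_{i+2}=0$ for every $i$. The set of gapped profiles is $\mathcal D$. Let $\mathcal F$ be the family of distributions
$$f_i\propto \lambda^i\theta^{\binom i2}/i!,\qquad \lambda>0,\quad 0<\theta\le1,$$
and let $\mathcal E$ be the set of profiles with $f\in\mathcal F$ and $e_{ij}=w_iw_j/\mu$. For $f\in\mathcal F$ the ratio $w_i/f_i=\lambda\theta^i$ is non-increasing. Chebyshev's association inequality then gives $\sum iw_i\le\mu^2$, so the variance is at most the mean.

We define
$$\mathcal S=\sum_i f_i\log(f_i\,i!),\qquad \mathcal I=\sum_{i,j}e_{ij}\log\frac{\mu e_{ij}}{w_iw_j},$$
$$\mathcal H=\mathrm{KL}(f\,\|\,\mathrm{Po}_\mu)+\tfrac12\mathcal I=\mathcal S+\tfrac12\mathcal I+\mu-\mu\log\mu .$$
The moment bound makes these series converge uniformly, so they are continuous on $\mathcal P_M$. Also $\mathcal I\ge0$. Every gapped profile satisfies
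$$\mathcal H\ge h(\mu):=-\log\sup\{\mathrm{Po}_\mu(S):\text{no two elements of }S\text{ differ by }2\}. \tag{2}$$

## 3 SteinGen: a balanced birth-and-death dynamics

Let $A_\kappa(x)$ and $B_\kappa(x)$ be the numbers of edges and non-edges in class $\kappa$. Put $\hat q_\kappa=A_\kappa/(A_\kappa+B_\kappa)$, with $0/0=0$. In state $x$, the SteinGen chain $X(r)$ picks a uniform pair $s$ and makes it an edge with probability $\hat q_{\kappa(s)}(x)$. The chosen pair is thus flipped with probability $p_s(x)$, equal to $\hat q_{\kappa(s)}$ for a non-edge and $1-\hat q_{\kappa(s)}$ for an edge.

A *sweep* is $N$ steps, and all rates are per sweep. The generator is
$$\mathcal L\phi(x)=\sum_sp_s(x)\,[\phi(x\oplus s)-\phi(x)].$$

**Lemma 1.** *In each class the total birth rate equals the total death rate. Hence $t(X(r))$ is a martingale, and $\sum_sp_s\le2E$.*

*Proof.* Both rates equal $\alpha_\kappa:=A_\kappa B_\kappa/(A_\kappa+B_\kappa)\le\min(A_\kappa,B_\kappa)$. A birth changes $t$ by $\kappa$ and a death changes it by $-\kappa$. ∎

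**Assumption 1.** The input $X(0)$, which may be random, satisfies $\mathbb E\|t(X(0))\|_1\le Mn$ for a fixed $M$.

A **typical output** is $X^*=X(\rho)$, where $\rho$ is independent of the chain and uniform on a window of $\tau_nN$ consecutive steps, with $\tau_n\to\infty$. The window may lie anywhere, and $\tau_n$ may grow arbitrarily slowly. In particular we may take $\rho=(1+o(1))N\log N$, the run length recommended by Reinert and Xu. By Lemma 1, $X^*$ also satisfies Assumption 1. Telescoping gives
$$|\mathbb E\,\mathcal L\phi(X^*)|\le2\|\phi\|_\infty/\tau_n. \tag{3}$$

**Remark.**

1. By Lemma 1, the expected counts in $t$ equal the observed ones for every input and run length. Their agreement is therefore no evidence of fidelity.
2. Some inputs never move. Examples are disjoint triangles under ET, and, under E2S, regular graphs and graphs whose degrees are all multiples of three. Restrictions like those in Section 2 are thus unavoidable.

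## 4 Theoretical analysis

Assumption 1 is in force throughout. Sections 4.1 and 4.2 treat ET and E2ST, and Sections 4.3 to 4.5 treat E2S.

### 4.1 Irreversibility of cycle removal

Suppose an edge on a 4-cycle dies, and the balancing birth occurs at one of order $n^2$ pairs. The birth adds about $\log n$ more entropy than the death can erase. The total entropy is only $O(n\log n)$, so this cannot go on for long.

**Proposition 2.** *Let $t$ be ET or E2ST, and fix $J$. Let $\Lambda(x)$ be the set of edges lying on a 4-cycle whose vertices all have degree at most $J$. Put $\omega_s=\log\big(1+B_{\kappa(s)}/(n+E)\big)$. Then*
$$\mathbb E\sum_{s\in\Lambda(X^*)}p_s(X^*)\,\omega_s(X^*)\le Cn\Big(1+\frac{\log n}{\tau_n}\Big).$$

*Proof.* Let $\mathcal R(y)$ be the set of non-edges $s$ of $y$ with $s\in\Lambda(y\oplus s)$. Then $|\mathcal R(y)|\le J^3n$. Define backward rates by $\tilde p_s(y)=1$ for $s\in y$, and
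$$\tilde p_s(y)=2^{-\|\kappa(s)\|_1}\exp(-\omega_s(y))+\mathbb 1(s\in\mathcal R(y))\qquad\text{for }s\notin y .$$
Summing class by class gives $\sum_s\tilde p_s(y)\le C(n+E(y))$.

Let $P$ be the transition matrix, $\nu_r$ the law of $X(r)$, and $\mathrm{Ent}_r$ its Shannon entropy. Set $Q(y,y)=P(y,y)$ and $Q(y,y\oplus s)=\tilde p_s(y)/N$. Consider
$$W=\frac{\nu_{r+1}(y)\,Q(y,x)}{\nu_r(x)\,P(x,y)}\qquad\text{at }(x,y)=(X(r),X(r+1)).$$
We have $\mathbb E\log W\le\mathbb EW-1\le N^{-1}\mathbb E\sum_s\tilde p_s(X(r+1))$. Hence
$$\mathbb E\sum_sp_s(X(r))\log\frac{\tilde p_s(X(r)\oplus s)}{p_s(X(r))}\le N(\mathrm{Ent}_{r+1}-\mathrm{Ent}_r)+Cn. \tag{4}$$

We bound the logarithm from below. For a birth, $A_\kappa\le n+E$ gives $p_s\le\exp(-\omega_s)$, so the logarithm is at least $\omega_s(x)$.

For a death, only pairs meeting $s$ can change class. Thus $B_\kappa$ grows by at most $2n$, and $\omega_s(x\oplus s)\le\omega_s(x)+\log3$. If $s\in\Lambda(x)$ the logarithm is non-negative. For every death it is therefore at least
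$$-2\|\kappa(s)\|_1-\omega_s(x)+\omega_s(x)\mathbb 1(s\in\Lambda(x)).$$

Since $\omega_s(x)$ depends on $s$ only through its class, the terms $+\omega_s$ and $-\omega_s$ cancel exactly, by Lemma 1. Moreover $\sum_{s\in x}\|\kappa(s)\|_1\le3\|t(x)\|_1$. Finally, Gibbs' inequality against $G(n,1/n)$ gives $0\le\mathrm{Ent}_r\le Mn\log n+n$. Averaging (4) over the window proves the claim. ∎

### 4.2 Loss of ordinary clustering

**Theorem 3.** *Fix $\varepsilon>0$ and $d\ge1$.*

*(a) Under ET, $\mathbb P(X^*\text{ is }\varepsilon\text{-clustered})\to0$.*

*(b) Under E2ST, $\mathbb P(X^*\text{ is }(\varepsilon,d)\text{-clustered})\to0$.*

*Proof.* Let $\mathcal C$ be the set of graphs in question. In (b) we may add the condition $S_2\le n/\varepsilon$ to $\mathcal C$, since it fails with probability at most $M\varepsilon$ and $\varepsilon$ may be decreased. Probabilities below refer to $X^*$. We show that graphs in $\mathcal C$ keep producing the 4-cycles which Proposition 2 forbids.

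*Step 1: frames.* In (a), use (1) to choose $K$ such that on $\mathcal C$ at most $\varepsilon n/2$ edges meet a vertex of degree above $K$. In (b), take $K=d$. An *$L$-frame* is an ordered quadruple of distinct vertices, labelled $1,\dots,4$, such that:

* no outside vertex is adjacent to two of them;
* their outside neighbours have degree at most $L$;
* each has at most $K$ outside neighbours in (a), and exactly $d-1$ in (b).

The frame has *type* $j$ if it induces the graph $F_j$, where
$$F_0=\{12,34\},\quad F_1=F_0+23,\quad F_2=F_1+13,\quad F_3=F_2+14,\quad F_4=F_3-13 .$$
Thus $F_4$ is a 4-cycle. Let $Y_{j,L}$ be the number of $L$-frames of type $j$; it is non-decreasing in $L$. For $j\ge1$, each vertex lies in at most $C_K$ frames of type $j$, where $C_K$ depends only on $K$. A flip inside a frame leaves it a frame, and codegrees inside a frame can be read off from $F_j$.

*Step 2: creation.* On $\mathcal C$, take the triangle-free edges with end degrees at most $K$ in (a), or equal to $d$ in (b). Discard those with an end adjacent to a vertex of degree above $L$. By (1) this discards at most $CKn/L$ edges, so at least $\varepsilon n/4$ remain when $L$ is large. Each remaining edge is within distance two of boundedly many others. Hence $Y_{0,L}\ge cn^2$ on $\mathcal C$.

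The four flips have the following rates on $\mathcal C$. We use that at most $S_2$ pairs have positive codegree.

* Adding $23$ to $F_0$ has codegree 0, and in (b) it has $\Delta_sS_2=2d$. This class $\kappa_0$ contains at least $\varepsilon n$ edges, so the rate is at least $\varepsilon n/N$.
* Adding $13$ to $F_1$ and adding $14$ to $F_2$ have codegree 1, and in (b) they have $\Delta_sS_2=2d+1$. This class contains at least $\varepsilon n$ edges, so the rates are at least $\varepsilon^2$.
* In $F_3$ the edge $13$ has the same class as the non-edge $24$. Its death rate is therefore at least $Y_{3,L}/(C_KS_2)$.

So for large $L$ there is $c_L>0$ with the following property. For $1\le j\le4$ and every $\ell\ge L$, on $\mathcal C_{j,L}=\mathcal C\cap\{Y_{j-1,L}>n/L\}$, $\ell$-frames of type $j$ are created at rate at least $c_Ln$.

*Step 3: destruction.* Let $\chi$ be Lipschitz with values in $[0,1]$, equal to 0 on $[0,\frac12]$ and to 1 on $[1,\infty)$. In (a), put
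$$\psi=\chi(2B_{(1,0)}/N),\qquad \mathcal X=\emptyset.$$
In (b), put
$$\psi=\chi\Big(\tfrac{d+2}{\varepsilon n}\min(z_d,z_{d+1},z_{d+2})\Big),\qquad \mathcal X=\{S_2>n^{1.1}\}.$$
Then $\psi=1$ on $\mathcal C$, and a flip changes $\psi$ by $O(1/n)$. On $\mathcal X$, (1) and Cauchy–Schwarz give $E\le2n^{-0.05}S_2$. Hence $\mathbb E[E\,\mathbb 1_{\mathcal X}]=o(n)$.

On $\{\psi>0\}\setminus\mathcal X$, births of codegree zero occur at any frame vertex at rate at most $CE/n$. In (a) this is immediate. In (b), each vertex has at most $1+(\sum_v\deg(v)^2)^{3/4}=o(n)$ vertices within distance two. Hence $B_{(1,i+l,0)}\ge z_iz_l/4$ for $i\in\{d,d+1,d+2\}$ and all $l$. The rate at a vertex of degree $i$ is then at most $\sum_lz_l\hat q_{(1,i+l,0)}\le4E/z_i$.

Deaths, and births of positive codegree, meet a given $\ell$-frame at a rate bounded in terms of $K$ and $\ell$. The only other way to destroy the frame is a birth at an outside neighbour of degree exactly $\ell$. Let $U_\ell$ be the sum of the birth rates at the vertices of degree $\ell$. On $\{\psi>0\}\setminus\mathcal X$, for $j\ge1$ and $\ell\ge L$, we obtain
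$$\mathcal LY_{j,\ell}\ge c_Ln\,\mathbb 1_{\mathcal C_{j,L}}-C(\ell)(1+E/n)\,Y_{j,\ell}-C_K\ell U_\ell. \tag{5}$$
Also, any flip changes $Y_{j,\ell}$ by at most $2C_K(1+\ell)$.

*Step 4: induction.* We claim that for $0\le j\le4$,
$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb P(\mathcal C,\ Y_{j,L}\le n/L)=0. \tag{6}$$
Step 2 gives the case $j=0$. Assume (6) for $j-1$, and fix a large $L$ and $\eta>0$.

We have $\sum_\ell\mathbb EU_\ell\le2Mn$, while $\sum1/\ell$ diverges. So there is $L'$ such that, for each $n$, some $\ell\in[L,L']$ satisfies $\ell\,\mathbb EU_\ell\le\eta n$. For this $\ell$ and any $\delta>0$, apply (3) to
$$\phi=\delta\,\psi\cdot\big(1-\exp(-Y_{j,\ell}/(\delta n))\big).$$
A Taylor expansion gives, with $C'$ depending on $L'$,
$$\mathcal L\phi\ge\psi\exp\Big(-\frac{Y_{j,\ell}}{\delta n}\Big)\frac{\mathcal LY_{j,\ell}}n-C'\Big(\delta+\frac1{\delta n}\Big)\frac En .$$
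The set $\mathcal X$ contributes $o(1)$ to the expectation. Inserting (5) and using $y\exp(-y/\delta)\le\delta$, we get
$$\frac{c_L}3\limsup_n\mathbb P(\mathcal C_{j,L},\ Y_{j,\ell}\le\delta n)\le C'\delta+C_K\eta .$$
Choose $L$ large, then $\eta$ small, then $\delta$ small. For $L''\ge\max(L',1/\delta)$, the inequality $Y_{j,L''}\le n/L''$ implies $Y_{j,\ell}\le\delta n$. This proves (6).

*Step 5: conclusion.* The edges of a frame of type 4 have class $\kappa_0$ and belong to $\Lambda$, with $J=K+3$. On $\mathcal C$ we have $E\le Cn$ and $B_{\kappa_0}\ge Y_{0,L}/(K+1)^2\ge cn^2$. These edges therefore have $p_s\ge\frac12$ and $\omega_s\ge\frac12\log n$. Proposition 2 gives
$$\mathbb E[Y_{4,L}\mathbb 1_{\mathcal C}]\le Cn\,(1/\log n+1/\tau_n)=o(n).$$
Together with (6) for $j=4$, this gives $\mathbb P(\mathcal C)\to0$. ∎

### 4.3 The kinetic limit for edges and two-stars

From now on $t$ is E2S, and classes are indexed by $k=\Delta_sS_2$. By the maximal inequality, the profile stays in $\mathcal P_{M'}$ forever with probability at least $1-M/M'$. We may therefore stop the chain when it leaves $\mathcal P_{M'}$, and let constants depend on $M'$.

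The total flip rate is then $O(n)$, and that of the classes $k>K$ is $O(n/K)$. Each of $f_i$, $e_{ij}$ and $\mu$ has jumps $O(1/n)$. Hence the processes $u\mapsto\xi(X(\lfloor uN\rfloor))$ are tight on bounded intervals. We call their subsequential limits $(\xi_u)$ *limit paths*; statements about them hold almost surely. Their coordinates are Lipschitz, and $\mu$ is constant by Lemma 1.

We pass to the limit as follows. Suppose that $\phi_n$ has jumps $O(\log n/n)$ and $\mathcal L\phi_n\le C$. Suppose also that $\xi(x_n)\to\xi$ implies $\phi_n(x_n)\to\phi(\xi)$ and $\limsup\mathcal L\phi_n(x_n)\le G(\xi)\in[-\infty,C]$. Then
$$\phi(\xi_b)-\phi(\xi_a)\le\int_a^bG(\xi_u)\,du\qquad(a<b). \tag{7}$$
Indeed, the martingale in Dynkin's formula has variance $O(\log^2n/n)$, and Skorokhod's representation and Fatou's lemma apply.

For a profile and $i+j=k$, put
$$a_k=\sum_{l}e_{l,k-l},\qquad g_k=\sum_{l}f_lf_{k-l},\qquad \beta_{ij}=\frac{a_kf_if_j}{g_k},\qquad \beta_i=\sum_j\beta_{ij}.$$
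Call $k$ *regular* if $g_k>0$, and set $\beta_{ij}=0$ otherwise. If $\xi(x_n)\to\xi$ and $k$ is regular at $\xi$, then $n\hat q_k\to a_k/g_k$. Edges of that class then die at rate $1-o(1)$, and births at ordered pairs with degrees $(i,j)$ occur at total rate $n\beta_{ij}+o(n)$.

If all $f_i>0$, every class is regular, and a vertex of degree $i$ gains edges at limiting rate $b_i=\beta_i/f_i$. Apply (7) to $\pm e_{ij}$, neglecting the classes $k>K$ and then letting $K\to\infty$. For almost every $u$ at which all $f_i>0$, this gives
$$\dot e_{ij}=\beta_{ij}-e_{ij}+\Gamma_{ij}+\Gamma_{ji},\qquad \Gamma_{ij}=b_ie_{i-1,j}+(i+1)e_{i+1,j}-(b_{i+1}+i)e_{ij}, \tag{8}$$
where $e_{-1,j}=0$. The $\Gamma$ terms record degree changes at the ends of surviving edges.

To use (8) we must prove positivity. We start from an entropy estimate at finite $n$.

**Lemma 4.** *For regular $k$ put*
$$G_k=\frac12\sum_{i+j=k}\Big[\beta_{ij}\log\frac{w_iw_j}{f_if_j}+e_{ij}\log\frac{f_if_j}{w_iw_j}\Big]\in[-\infty,\infty),$$
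*omitting terms with coefficient zero. Along a limit path, for almost every $u$, every regular class has $G_k>-\infty$. If all $f_i>0$ almost everywhere on $[a,b]$, then $\mathcal S(\xi_b)-\mathcal S(\xi_a)\le\int_a^b\sum_kG_k\,du$.*

*Proof.* Let $n\phi_n=\sum_i\log\big(z_i!\,(i!)^{z_i}\big)-\log n!$. Its jumps are $O(\log n)$. Only $O(\sqrt n)$ degrees occur, so Stirling's formula gives $\phi_n(x)=\mathcal S(\xi(x))+o(1)$.

Put $Z_{ij}=z_i(z_j-\mathbb 1(i=j))$. A birth at degrees $(i,j)$ and a death at degrees $(i+1,j+1)$ increase $n\phi_n$ by at most
$$\log\frac{(i+1)(j+1)(z_{i+1}+2)(z_{j+1}+2)}{Z_{ij}}\quad\text{and}\quad\log\frac{(z_i+2)(z_j+2)}{(i+1)(j+1)Z_{i+1,j+1}}, \tag{9}$$
respectively. Put $y_k=\alpha_k/n$. Class $k$ contributes to $\mathcal L\phi_n$ at most $y_k$ times the sum of two averages: that of the first expression over its non-edges, and that of the second over its edges.

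At most $Z_{ij}$ non-edges have degrees $\{i,j\}$. At most $(k+1)(2Z_{i+1,j+1})^{1/2}$ edges have degrees $\{i+1,j+1\}$. Also $(z_i+2)(z_j+2)\le2B_k+Cn$. By Jensen's inequality the two averages are at most
$$\log\frac{9n^2(k+1)^3}{B_k}\quad\text{and}\quad\log\frac{2(k+1)^4(2B_k+Cn)}{A_k^2}.$$
As $ny_k\le\min(A_k,B_k,M'n)$, the contribution of class $k$ is at most
$$y_k\log\big(C(k+1)^7y_k^{-3}\big)\le Cy_k\log(k+2)+3(k+1)^{-2}.$$
Here we used $y\log(a/y)\le a$ with $a=(k+1)^{-2}$. Since $\sum(k+1)y_k\le C$, these bounds have a bounded sum and uniformly small tails.

Now let $\xi(x_n)\to\xi$ with $k$ regular. By (9), the contribution of class $k$ has limit superior at most $G_k$. To justify omitting terms, consider a birth or death term of total rate $ny$ with $y\to0$. The counts above and $\hat q_k=O(1/n)$ bound it by $y\log(C/y^2)$, which tends to zero.

Thus (7) holds for $\phi=\mathcal S$, with $G=-\infty$ if some regular class has $G_k=-\infty$, with $G=\sum_kG_k$ if all $f_i>0$, and with $G=C$ otherwise. As $\mathcal S$ is bounded, both claims follow. ∎

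Call a point $(i,j)$ *open* if $f_if_j>0$, and *occupied* if $e_{ij}>0$. Both properties are symmetric, and an occupied point has $f_{i+1}f_{j+1}>0$.

**Lemma 5.** *A profile outside $\mathcal D$ is positive if it obeys the following rules.*

* *(R1) If a line $i+j=k$ contains an open point and an occupied point, then its open points are exactly its occupied points.*
* *(R2) If $(i-1,j)$ is occupied and some $(i,l)$ is open and occupied, then $(i,j)$ is occupied.*
* *(R3) If all entries of $f$ are positive and $(i+1,j)$ is occupied, then $(i,j)$ is occupied.*

*Proof.* Take $m$ with $f_mf_{m+2}>0$. Some $(m+1,l)$ is occupied. For any such $l$ the point $(m,l+1)$ is open, so by (R1) both points are open and occupied. By (R2), $(m+1,l+1)$ is occupied. By induction, $(m+1,l)$ is open and occupied for all large $l$. So (R1) applies to all distant lines, and
$$f_i>0\ \Longrightarrow\ (i,l)\text{ is open and occupied for all large }l. \tag{10}$$

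In particular $f_i>0$ implies $f_{i+1}>0$. If also $i\ge1$, some $(j,i-1)$ is occupied. Then $f_{j+1}>0$, so (10) and (R2) show that $(j+1,i-1)$ is occupied. Iterating, $(l,i-1)$ is occupied for all large $l$, and hence open. Thus $f_{i-1}>0$.

So all $f_i>0$, and all distant lines are fully occupied. Rule (R3) gives the remaining points. ∎

**Lemma 6.** *Along a limit path, for almost every $u$, the profile $\xi_u$ is gapped or positive.*

*Proof.* In a finite graph, the birth rate at a vertex of degree $i$ is at most $\sum_lz_l\hat q_{i+l}$, and falls short of it by at most $i+1$. The birth rates at all vertices sum to at most $2E$. So the rate at each vertex of degree $i$ is at most $\mu/f_i+i+1$.

If $\xi(x_n)\to\xi$ with $w_iw_j>0=e_{ij}$, the loss terms in $\mathcal Le_{ij}$ therefore tend to zero. Apply (7) to $-e_{ij}$. A non-negative Lipschitz function has derivative zero almost everywhere on its zero set. Hence, almost everywhere on $\{u:w_iw_j>0=e_{ij}\}$,
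$$0=\dot e_{ij}\ge\beta_{ij}+e_{i-1,j}\,\beta_{il}/f_i\quad\text{for every }l, \tag{11}$$
where the last term is read as zero if $f_i=0$.

This gives (R2). On a line as in (R1), the class is regular and $\beta_{ij}>0$ at its open points. Finiteness of $G_k$ shows that occupied points are open, and that open points have $w_iw_j>0$. By (11), open points are then occupied. Finally, (R3) follows in the same way from (8). Lemma 5 completes the proof. ∎

### 4.4 An H-theorem

For a positive profile let $\pi_i(j)=e_{ij}/w_i$, and define the dissipation
$$D=\frac12\sum_{i,j}(e_{ij}-\beta_{ij})\log\frac{e_{ij}}{\beta_{ij}}+\frac12\sum_{i\ge1}iw_i\|\pi_i-\pi_{i-1}\|_1^2\ \ge0 .$$

**Proposition 7.** *If a limit path lies outside $\mathcal D$ almost everywhere on $[a,b]$, then*
$$\mathcal H(\xi_b)-\mathcal H(\xi_a)\le-\int_a^bD(\xi_u)\,du .$$

*Proof.* By Lemma 6, almost everywhere on $[a,b]$ the path is positive and satisfies (8). On the line $i+j=k$, both $\beta$ and $e$ sum to $a_k$. Hence
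$$2G_k=\sum_{i+j=k}\Big[\beta_{ij}\log\frac{w_iw_j}{\mu^2}+\beta_{ij}\log\frac{g_k}{f_if_j}+e_{ij}\log\frac{f_if_j}{g_k}+e_{ij}\log\frac{\mu^2}{w_iw_j}\Big].$$
The second terms sum to at most $a_k\log(k+1)$, and the third are non-positive. Over all $k$, the fourth sum to $2\sum w_i\log(\mu/w_i)\le C$. Lemma 4 therefore gives
$$\int_a^b\sum_i\beta_i\log(\mu/w_i)\,du<\infty. \tag{12}$$

To differentiate $\mathcal I$, merge all indices $i\ge K$ into one index $*$. Write $[i]$ for the image of $i$, and $\bar e,\bar w$ for the merged arrays. Put
$$\ell^K_{ij}=\log\frac{\mu\,\bar e_{[i][j]}}{\bar w_{[i]}\bar w_{[j]}}\le\log\frac\mu{w_i},\qquad \mathcal I_K=\sum_{i,j}e_{ij}\ell^K_{ij}.$$
Then $\mathcal I_K\uparrow\mathcal I$. Since $\sum_ib_{i+1}w_i=\frac12\sum_kka_k$, equation (8) gives $\sum|\dot e_{ij}|\le C$. So (8) may be summed, and almost everywhere
$$\dot{\mathcal I}_K=\sum\beta_{ij}\ell^K_{ij}-\mathcal I_K+2\sum\Gamma_{ij}\ell_{ij}^K .$$

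Let $\bar\pi_i$ be the image of $\pi_i$ under merging, and let $\bar\pi_*(J)=\bar e_{*J}/\bar w_*$. The term $\Gamma$ moves the first index from $i$ to $i'=i+1$ at rate $\gamma=b_{i+1}$, and to $i'=i-1$ at rate $\gamma=i$. Such a move contributes
$$2\gamma w_i\sum_J\bar\pi_i(J)\log\frac{\bar\pi_{[i']}(J)}{\bar\pi_{[i]}(J)} .$$
For $i<K$ this equals $-2\gamma w_i\,\mathrm{KL}(\bar\pi_i\|\bar\pi_{[i']})$. For the move from $K$ to $K-1$ it is at most $2Kw_K\log(\mu/w_K)$, because $\bar\pi_*\ge(w_K/\mu)\bar\pi_K$. Other moves contribute nothing. Pinsker's inequality yields
$$\dot{\mathcal I}_K\le\sum\beta_{ij}\ell^K_{ij}-\mathcal I_K-\sum_{1\le i<K}iw_i\|\bar\pi_i-\bar\pi_{i-1}\|_1^2+2Kw_K\log\frac\mu{w_K}. \tag{13}$$

We may integrate (13), for the following reason. The function $\mathcal I_K$ is a finite linear combination of terms $y\log y$ with $y\ge0$ Lipschitz. It is thus Lipschitz on each of countably many sets covering $[a,b]$, and so maps null sets to null sets. A continuous function with this property is absolutely continuous if it is differentiable almost everywhere and the positive part of its derivative is integrable (Saks, 1937, Chapter IX, §7). Integrability follows from (12).

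Since $\sum_K\int Kw_K\,du<\infty$, infinitely many $K$ satisfy $\int Kw_K\,du\le1/K$. Along these, the last term of (13) has integral tending to zero, because $w\log(\mu/w)\le3w\log K+\mu K^{-3}$. Fatou's lemma, with the majorant (12), now gives
$$\mathcal I(\xi_b)-\mathcal I(\xi_a)\le\int_a^b\Big[\sum_{i,j}(\beta_{ij}-e_{ij})\log\frac{\mu e_{ij}}{w_iw_j}-\sum_{i\ge1}iw_i\|\pi_i-\pi_{i-1}\|_1^2\Big]du .$$

Add half of this to the inequality of Lemma 4. Class $k$ contributes $\frac12\sum_{i+j=k}(\beta_{ij}-e_{ij})\log\big(\mu e_{ij}/(f_if_j)\big)$. On this line $\beta_{ij}/(f_if_j)$ is constant and $\sum(\beta_{ij}-e_{ij})=0$. The logarithm may therefore be replaced by $\log(e_{ij}/\beta_{ij})$. As $\mu$ is constant, the proposition follows. ∎

**Lemma 8.** *If positive profiles $\xi^m\in\mathcal P_M$ converge to $\xi$ and $D(\xi^m)\to0$, then $\xi\in\mathcal E\cup\mathcal D$.*

*Proof.* In every class regular at $\xi$ we obtain $e=\beta$, which gives (R1). Whenever $w_iw_{i-1}>0$ we obtain $\pi_i=\pi_{i-1}$, which gives (R2) and (R3). If $\xi\notin\mathcal D$, it is positive by Lemma 5.

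All $\pi_i$ then coincide, so $e_{ij}=w_iw_j/\mu$. Since $e=\beta$, the product $(w_i/f_i)(w_j/f_j)$ depends only on $i+j$. Hence $w_i/f_i=\lambda\theta^i$, and $f_i=f_0\lambda^i\theta^{\binom i2}/i!$. Summability forces $\theta\le1$. ∎

### 4.5 Degree fidelity and condensation

Reinert and Xu measure fidelity by the total variation distance between the degree distributions of input and output. The next result restricts the inputs for which it can vanish.

**Theorem 9.** *Under E2S, let $\xi^*$ be a subsequential limit in distribution of $\xi(X^*)$.*

*(a) If $\mathbb P(\xi^*\in\mathcal D)=0$, then $\mathbb P(\xi^*\in\mathcal E)=1$.*

*(b) In any case, almost surely $\xi^*\in\mathcal E$ or $\mathcal H(\xi^*)\ge h(\mu(\xi^*))$.*

*In particular, suppose that the input degree distribution converges to some $f^0\notin\mathcal F$ which is not gapped. Then*
$$\liminf_{n\to\infty}\ \mathbb E\,d_{TV}\big(f(X^*),f(X(0))\big)>0 .$$

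*Proof.* Restart the chain at $X^*$. After $\lfloor uN\rfloor$ further steps its law has changed by at most $u/\tau_n$ in total variation. So there is a limit path on $[0,1]$ in which every $\xi_u$ has the law of $\xi^*$.

In (a), Fubini's theorem shows that Proposition 7 applies on $[0,1]$. As $\mathcal H(\xi_0)$ and $\mathcal H(\xi_1)$ have the same law, $\int_0^1D\,du=0$. By Lemmas 6 and 8, $\xi_u\in\mathcal E$ for almost every $u$. Fubini's theorem gives the claim.

In (b), the path avoids $\mathcal D$ while $\mathcal H<h(\mu)$, by (2). Thus $\min(\mathcal H,h(\mu))$ is non-increasing, and by equality of laws it is constant. When it is below $h(\mu)$, the argument for (a) applies.

If the expected distance tended to zero along a subsequence, a further limit $\xi^*$ would have $f=f^0$ almost surely. This contradicts (a). ∎

On the time scale of sweeps we can also say where the chain goes.

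**Assumption 2.** The inputs are deterministic and $\xi(X(0))\to\xi^0=(f^0,e^0)$, with mean degree $\mu$. Moreover $\sum i^2f_i(X(0))\to\sum i^2f_i^0<\infty$.

**Theorem 10.** *Let $t$ be E2S and let Assumption 2 hold.*

*(a) If $\xi^0\in\mathcal E$, then $\max_{r\le\tau N}\|\xi(X(r))-\xi^0\|_1\to0$ in probability, for every fixed $\tau$.*

*(b) Suppose $\mathcal H(\xi^0)<h(\mu)$, and let $v$ be the variance of $f^0$. For all $\varepsilon>0$ and $K$ there is $C$ such that, for every fixed $\tau$, the following holds with probability tending to one. At all but $CN$ of the steps $r\le\tau N$,*

* *$\xi(X(r))$ is within $\varepsilon$ of $\mathcal E$, and*
* *at least $\big(\frac12(v-\mu)-\varepsilon\big)n$ two-stars are centred at vertices of degree above $K$.*

*Proof.* The martingale $S_2/n$ gains variance at rate at most $4n^{-2}\sum_{v'}\deg(v')^3=O(n^{-1/2})$. It therefore stays within $o(1)$ of $\sum\binom i2f_i^0=\frac12(v-\mu+\mu^2)$, with probability tending to one. By Fatou's lemma, every limit path satisfies
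$$\textstyle\sum_i\binom i2f_i(u)\le\sum_i\binom i2f^0_i. \tag{14}$$

(a) Here $\log(f_i^0\,i!)$ is an affine function of $i$ plus $\binom i2\log\theta$, with $\log\theta\le0$. So (14) gives $\mathrm{KL}(f(u)\|f^0)\le\mathcal S(\xi_u)-\mathcal S(\xi^0)$. Until the path first meets the closed set $\mathcal D$, Proposition 7 yields
$$\mathrm{KL}(f(u)\|f^0)+\tfrac12\mathcal I(\xi_u)\le\mathcal H(\xi_u)-\mathcal H(\xi^0)\le0 .$$
Thus $\xi_u=\xi^0$, and the path never meets $\mathcal D$.

(b) Put $M_0=\frac12\sum i^2f_i^0$. By (2), (14) and Proposition 7, every limit path stays among the profiles in $\mathcal P_{M_0}$ with mean $\mu$ and $\mathcal H\le\mathcal H(\xi^0)$. This set is compact and disjoint from $\mathcal D$.

Given $\varepsilon'\in(0,\varepsilon]$, Lemma 8 provides $\delta>0$ such that $D\ge\delta$ at its positive profiles with distance at least $\varepsilon'$ from $\mathcal E$. The path therefore spends time at most $\mathcal H(\xi^0)/\delta$ at such a distance. Occupation times of closed sets are upper semicontinuous in the path, so the first claim holds with $C=1+\mathcal H(\xi^0)/\delta$.

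Within $\varepsilon'$ of $\mathcal E$, the variance bound for $\mathcal F$ gives $\sum_{i\le K}\binom i2f_i\le\frac12(\mu+\varepsilon')^2+K^2\varepsilon'+o(1)$. Subtracting this from $S_2/n$ and taking $\varepsilon'$ small proves the second claim. ∎

## 5 Examples

**A clustered network.** Superpose $G(n,\lambda/n)$ and $\lfloor\gamma n\rfloor$ uniformly placed triangles, with $\lambda,\gamma>0$. This is a Poisson version of the model of Newman (2009). For each $d$ and small enough $\varepsilon$, it is $\varepsilon$-clustered and $(\varepsilon,d)$-clustered with high probability. By Theorem 3, under ET or E2ST the total variation distance between the laws of the input and of a typical output tends to one. The expected counts in $t$ nevertheless agree exactly.

Any graph has at least $E-3T$ triangle-free edges. So an ET output which retains the counts of this input must have diverging degree variance, or else only $o(n)$ edges in exactly one triangle.

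**An overdispersed network.** Let $f_i^0=\frac13(\frac23)^i$ and $e^0_{ij}=w_iw_j/\mu$, so that $\mu=2$ and $v=6$. Direct summation gives $\mathcal H(\xi^0)\approx0.36$ and $h(2)\approx0.53$, so Theorem 10(b) applies. Under E2S the chain keeps its $(4+o(1))n$ two-stars, but asymptotically at least half of them move to vertices of arbitrarily large degree.

## 6 Conclusion and discussions

On sparse networks, re-estimation does not remove the degeneracy of the statistics on which it conditions. Lemma 1 balances births and deaths within each class, which fixes the expected counts. The same balance produces the cancellations in Propositions 2 and 7, which force the rest of the structure to change. Generated samples should therefore be judged on statistics outside $t$. A feature which must be preserved in mean can be added to $t$, at the price of finer classes.

The results have limits. They are asymptotic, and we give no numerical bound on the number of sweeps. Theorems 3 and 9 concern a typical run length in a window, not each individual one. Theorem 3 does not say which of the three properties fails, and Theorem 10 does not identify the member of $\mathcal F$ which is approached. Finally, when $\mathcal H(\xi^0)\ge h(\mu)$, or when the number of sweeps grows with $n$, we have not excluded that the chain develops gaps instead of approaching $\mathcal E$. Theorem 9 shows that fidelity is lost in either case.
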